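# PAC Policy Learning from Offline Rankings in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probably approximately correct (PAC) policy learning from logged rankings. Each record contains a prompt, $k$ responses drawn from a reference policy, and the $m$ most preferred of them in order, generated by a Plackett-Luce (PL) model. The reward function lies in a known class of size $M$ and has range $B\in[1,\infty]$. The goal is to win with probability at least $\frac12-\epsilon$ against every policy whose density with respect to the reference is at most $C$. Existing offline guarantees do not improve with $k$, and they grow exponentially with $B$. We show that the minimax sample complexity is, up to absolute constants,
$$\left(\frac1\epsilon+\frac{C}{m\epsilon^2}+\frac{C\min\{C,e^B\}}{k^2\epsilon^2}\right)\ln\frac M\delta .$$
The depth of the ranking thus reduces the cost of coverage linearly. The length of the list reduces the cost of a large reward range quadratically, even when only the winner is reported. The main tool is a Hellinger version of the rank-breaking coupling that Saha and Gopalan introduced for battling bandits.

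## 1 Introduction

Learning a policy from logged human preferences is a standard step in aligning language models. Most of its theory concerns pairwise comparisons, although annotators are often shown longer lists (Ouyang et al., 2022). Zhu et al. (2023) analysed such data under the Plackett-Luce model, but their finite-sample bounds stay the same or get worse as the list grows. Lee et al. (2025) drew attention to this shortcoming, and proved a gain for an online learner with linear rewards that chooses its own lists. To our knowledge, the question has remained open for offline data.

We ask how many logged rankings are needed to compete with every policy that the data cover. Does a longer list help if only its winner is recorded? What is each further ranked position worth? Is the exponential dependence on the reward range necessary?

We take our approach from a different problem. For active best-item identification, Saha and Gopalan (2019) treated the subset size $k$ and the ranking depth $m$ as separate resources. They found that $k$ alone gives no worst-case gain, while $m$ gives an $m$-fold gain. Their analysis uses a coupling that extracts exact pairwise coin flips from subset feedback. We adapt it to offline data, in which no prompt or response need ever appear twice. Throughout, let
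$$\Gamma:=\frac Cm+\frac{C\min\{C,e^B\}}{k^2}. \tag{1}$$
Our contributions are the following.

1. We bound the Hellinger distance between two top-$m$ ranking distributions from below, in terms of any family of disjoint duels between groups of items (Lemma 1). The bound involves no condition on the PL parameters.

2. We show that every $(\epsilon,\delta)$-PAC algorithm needs $\Omega\big((\frac1\epsilon+\frac\Gamma{\epsilon^2})\ln\frac M\delta\big)$ records (Section 4.1).

3. We give an algorithm, *Fit-and-Skim*, that matches this bound for all $k,m,C$ and $B$, including $B=\infty$ (Section 4.2). For the objective of expected reward, the two bounds match within a factor $O(B^2)$.

4. We show that the $m$-fold gain persists when coverage is unknown and holds only on average (Section 5).

**Related Work:** The closest work is that of Zhu et al. (2023), who treat linear rewards on a fixed design. Their bound for the $k$-wise maximum likelihood estimator deteriorates polynomially in $k$, and their bound for splitting rankings into pairs does not depend on $k$. For pairwise data and general function classes, Zhan et al. (2024) and Huang et al. (2025) give guarantees under single-policy coverage, with factors of order $e^{2B}$ and $e^{4B}$ in the sample size. Our results improve this dependence already at $k=2$.

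Lee et al. (2025) study full rankings of adaptively chosen lists $S_t$ in dimension $d$. They obtain suboptimality $\tilde O\big(\frac dT\sqrt{\sum_t1/|S_t|}\big)$ and a lower bound $\Omega\big(\frac{d}{k\sqrt T}\big)$. Coverage plays no role in their setting.

Without prompts, Hajek et al. (2014) and Khetan and Oh (2016) obtain linear gains from rankings when estimating PL parameters of bounded range. Breaking a ranking into disjoint pairs appears in the former paper. Chierichetti et al. (2026) allow unbounded parameters and learn the choice probabilities of all subsets of $n$ items. They show that non-adaptive queries make the cost quadratic in $n$, which resembles our $C^2$ term. For their objective, however, this lower bound holds for subsets of every size.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $y_+=\max\{y,0\}$ and $F(y)=1/(1+e^{-y})$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. The squared Hellinger distance is
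$$H^2(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2,$$
and it satisfies $2H^2\le KL$. Let $h^2(y,y')$ be this distance between Bernoulli laws with means $F(y)$ and $F(y')$. Suppose the interval between $y$ and $y'$ contains an interval of length $\Delta\le1$ that has $y_0$ as an endpoint. Then (Appendix A)
$$h^2(y,y')\ge e^{-|y_0|}\Delta^2/110. \tag{2}$$

### 2.1 Rankings in the Plackett-Luce Model

Give the positions $i\in[k]$ scores $\theta_i>0$, and put $\theta(U)=\sum_{i\in U}\theta_i$. A *top-$m$ ranking* $\sigma$ is formed by drawing $m$ positions without replacement, each time with probability proportional to score. Equivalently, each position receives an independent exponential clock of rate $\theta_i$, and $\sigma$ lists the first $m$ clocks to ring.

### 2.2 Independence of Irrelevant Alternatives and Rank-Breaking

A *duel* is a pair $(U,V)$ of disjoint nonempty sets of positions. A ranking *decides* the duel if it contains a member of $U\cup V$. The side containing the first such member wins.

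Given that the next draw decides the duel, $U$ wins with probability $\theta(U)/\theta(U\cup V)$, whatever the other scores and the earlier draws are. This is independence of irrelevant alternatives (IIA). Saha and Gopalan (2019, Lemma 1) use it to follow one pair through many rounds. We use it to follow many duels through one ranking, under two models at once.

**Lemma 1 (Hellinger rank-breaking).** *Let $P$ and $Q$ be the top-$m$ ranking laws for scores $\theta$ and $\theta'$. Fix duels $(U_j,V_j)$, no two of which share a position. Put*
$$h_j^2=h^2\Big(\ln\frac{\theta(U_j)}{\theta(V_j)},\ \ln\frac{\theta'(U_j)}{\theta'(V_j)}\Big),\qquad D(\sigma)=\sum_{j\text{ decided by }\sigma}h_j^2 .$$
*Then $\mathbf E_Q\min\{1,D\}\le4H^2(P,Q)$.*

*Proof (sketch).* By IIA, the square-root likelihood ratio of the duel outcomes, suitably normalized, is a martingale along the draws. This gives one martingale under each model, and Cauchy-Schwarz combines them. The complete proof is in Appendix A. ∎

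**Remark 1.** The duels need only be decided under *one* of the two models. We will take $Q$ to be the fitted model, whose scores the learner knows.

## 3 Problem Setup

There are finite sets of prompts $\mathcal X$ and responses $\mathcal A$, of arbitrary size, and a prompt distribution $\rho$. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each prompt. The learner knows a reference policy $\mu$ and a class $\mathcal R$ of at most $M$ reward functions, which contains the true reward $r^*$. Every $r\in\mathcal R$ satisfies $|r(x,a)-r(x,b)|\le B$, where $B\in[1,\infty]$.

### 3.1 Feedback model

Fix $k\ge2$ and $1\le m\le k$. The learner receives $N$ independent records $(x,S,\sigma)$:

- The prompt $x$ is drawn from $\rho$.
- The list $S=(a_1,\dots,a_k)$ consists of independent draws from $\mu(\cdot|x)$.
- The ranking $\sigma$ is a top-$m$ ranking of the positions, with scores $e^{r^*(x,a_i)}$.

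Thus $m=1$ is winner feedback and $m=k$ is a full ranking. We write $P^r_{x,S}$ for the law of $\sigma$ under reward $r$. The log-likelihood $\mathcal L(r)$ is the sum of $\ln P^r_{x,S}(\sigma)$ over the records.

### 3.2 Performance Objective: Coverage and Sample Complexity

For $C\ge2$, let $\Pi_C$ be the set of policies with $\pi(a|x)\le C\mu(a|x)$ for all $x$ and $a$. The win rate and the expected reward are
$$\Pr(\hat\pi\succ\pi)=\mathbf E\,F\big(r^*(x,b)-r^*(x,a)\big),\qquad J(\pi)=\mathbf E\,r^*(x,a).$$
Here $x\sim\rho$, and $a\sim\pi(\cdot|x)$ and $b\sim\hat\pi(\cdot|x)$ are independent given $x$.

A policy $\hat\pi$ is *$\epsilon$-optimal* if $\Pr(\hat\pi\succ\pi)\ge\frac12-\epsilon$ for all $\pi\in\Pi_C$. It need not itself belong to $\Pi_C$. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance with parameters $(k,m,C,B,M)$, its output is $\epsilon$-optimal with probability at least $1-\delta$. The *minimax sample complexity* is the least $N$ for which such an algorithm exists.

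## 4 Analysis with a Given Coverage Level

### 4.1 Lower Bound

**Theorem 2 (Lower bound on sample complexity).** *Let $M\ge2$, $\epsilon\le\frac1{400}$ and $\delta\le\frac1{40}$. Every $(\epsilon,\delta)$-PAC algorithm, even one that knows $\rho$, needs*
$$N\gtrsim\Big(\frac1\epsilon+\frac\Gamma{\epsilon^2}\Big)\ln\frac M\delta .$$
*The same holds if the goal is $J(\hat\pi)\ge J(\pi)-\epsilon$ for all $\pi\in\Pi_C$.*

*Proof (sketch).* Each prompt has two candidate responses of reference probability $1/C$, one slightly better than the other, and a background response. If the candidates are level with the background, only $O(m/C)$ candidates are ranked per record on average. If they are far above it, information comes from lists containing both candidates and from rare wins by the background. These occur at rates $O(k^2/C^2)$ and $O(k^2e^{-B}/C)$. Rare prompts give the term $1/\epsilon$. The complete proof is in Appendix B.1. ∎

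### 4.2 Algorithm and Upper Bound

**Principles of the design.** Given a fitted reward $\hat r$, the best policy in $\Pi_C$ is $\mu$ restricted to its top $1/C$ fraction under $\hat r$. This is the quantilizer of Taylor (2016). When $k$ is much larger than $C$, part of that fraction may almost never reach the top $m$, and the data then say little about it. We therefore allow extra mass on responses that the fitted model expects to see ranked. This raises the cutoff until every response in use is sufficiently visible.

> **Algorithm 1: *Fit-and-Skim***
>
> **Input:** the records, $\mu$, $\mathcal R$ and $C$. Set $v=m/(4k)$.
>
> 1. Choose $\hat r\in\arg\max_{r\in\mathcal R}\mathcal L(r)$.
> 2. At prompt $x$, put $\phi(a)=1-\exp(-te^{\hat r(x,a)})$, with $t>0$ chosen so that $\sum_a\mu(a|x)\phi(a)=v$.
> 3. Put $c(a)=C+2\phi(a)/v$.
> 4. Go through the responses in decreasing order of $\hat r(x,\cdot)$. Give each response mass $c(a)\mu(a|x)$ until the total reaches $1$, truncating the last amount.
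>
> **Output:** the resulting policy $\hat\pi$.

**Theorem 3 (*Fit-and-Skim*: Correctness and Sample Complexity).** *With probability at least $1-\delta$, every $\pi\in\Pi_C$ satisfies*
$$\frac12-\Pr(\hat\pi\succ\pi)\ \lesssim\ \sqrt{\frac{\Gamma\ln(M/\delta)}N}+\frac{\ln(M/\delta)}N .$$
*If $B<\infty$, the same bound holds for $(J(\pi)-J(\hat\pi))/B$.*

*Proof (sketch).* Define
$$H_x^2(r)=\mathbf E_S\,H^2(P^{r^*}_{x,S},P^r_{x,S}),\qquad H^2(r)=\mathbf E_xH^2_x(r).$$
Maximum likelihood makes $H^2(\hat r)$ small. To convert this into a guarantee for the policy, fix $x$ and $\pi\in\Pi_C$, and put
$$\alpha=\big(\pi(\cdot|x)-\hat\pi(\cdot|x)\big)_+,\qquad \beta=\big(\hat\pi(\cdot|x)-\pi(\cdot|x)\big)_+,$$
$$\Delta(a,b)=\min\{1,(r^*(x,a)-r^*(x,b))_+\},\qquad \mathcal E_x=\sum_{a,b}\alpha(a)\beta(b)\Delta(a,b)^2 .$$
The loss at $x$ is at most $\sqrt{\mathcal E_x}$. For every pair that contributes to $\mathcal E_x$, the true model prefers $a$ and the fitted model does not. Lemma 1 turns these disagreements into Hellinger distance:

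**Lemma 4.** *For every $\hat r\in\mathcal R$, with $\hat\pi$ built by steps 2–4, and for every $x$ and $\pi\in\Pi_C$,*
$$H_x^2(\hat r)\gtrsim\min\{1,\mathcal E_x/\Gamma\}.$$

For $k\ge C$, we pack direct duels between such pairs into the list. For $k<C$ these pairs seldom meet, so we also compare each of the two responses with a common *group* of other responses. The complete proof is in Appendices B.2–B.4. ∎

**Corollary 5.** *In the parameter range of Theorem 2, the minimax sample complexity is $\Theta\big((\frac1\epsilon+\frac{\Gamma}{\epsilon^2})\ln\frac M\delta\big)$.*

**Remark 2.** With $E=\min\{C,e^B\}$, the main cases are as follows.

| Feedback | Order of $\Gamma$ |
|---|---|
| Pairs | $CE$ |
| Winner of $k$ | $C+CE/k^2$ |
| Full ranking of $k$ | $C/k+CE/k^2$ |

For constant $B$, $\Gamma$ has order $C/m$, so only the depth matters, as in battling bandits. For $k\le\sqrt E$ the situation is reversed. The winner alone then reduces $\Gamma$ by a factor of order $k^2$, and ranking the rest of the list gains at most a constant. The reason is that an offline learner cannot arrange for two strong responses to meet. It has to wait for a list that contains both.

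**Remark 3.** The algorithm uses neither $B$ nor $\rho$. The fit does not depend on $C$, so one fitted reward serves all coverage levels. An infinite class can be replaced by a subset of size $M$ that covers it to within $1/(mN)$ in supremum norm (Appendix B.4). For linear rewards with features in the unit ball of $\mathbb R^d$ and parameter norm at most $B/2$, this gives $\ln M\le d\ln(1+BmN)$.

## 5 Analysis with Unknown Coverage

We now seek one policy that competes with all others, each at a price set by its average coverage
$$C_\pi=\mathbf E_x\sum_a\frac{\pi(a|x)^2}{\mu(a|x)}.$$
We use the pessimistic rule of Zhu et al. (2023) and Zhan et al. (2024) with the ranking likelihood. Only the analysis is new. In this section $B<\infty$, $\rho$ is known, and $J_r$ denotes expected reward under $r$.

> **Algorithm 2: *Pessimistic-Fit***
>
> 1. Put $\Lambda=\ln(2M/\delta)$ and $\mathcal V=\{r\in\mathcal R:\mathcal L(r)\ge\max_{r'\in\mathcal R}\mathcal L(r')-2\Lambda\}$.
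> 2. Output $\hat\pi\in\arg\max_\pi\min_{r\in\mathcal V}\,[J_r(\pi)-J_r(\mu)]$.

**Theorem 6 (*Pessimistic-Fit*: Guarantee for all policies).** *With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\lesssim B\sqrt{\frac{e^BC_\pi\Lambda}{mN}}+\frac{B\Lambda}N .$$

*Proof (sketch).* Pair up adjacent positions and apply Lemma 1. This controls the variance of $r^*-r$ under $\mu$ with a gain of $m$. The complete proof is in Appendix C. ∎

**Remark 4.** Policies in $\Pi_C$ have $C_\pi\le C$. By Theorem 2, the resulting sample size is therefore optimal for constant $B$. It is also optimal within $O(B^2)$ when $k=2$ and $C\ge e^B$. It does not capture the $k^2$ gain of Theorem 3.

## 6 Conclusion and Future Directions

We have determined the sample complexity of learning an $\epsilon$-optimal policy from offline top-$m$ rankings, up to absolute constants. Depth and list length act on different terms, and the reward range and coverage level decide which term dominates.

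Two gaps remain. For expected reward, our bounds differ by a factor of order $B^2$. We also do not know whether a single policy can attain the rate of Theorem 3 at every coverage level at once. It would be interesting to treat choice models without IIA, where the proof of Lemma 1 does not apply.

## References

- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.
- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy and D. J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. *ICLR*, 2025.
- J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.
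- A. Khetan and S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 17(193), 2016.
- J. Lee, S. Yi and M. Oh. Preference-based reinforcement learning beyond pairwise comparisons: Benefits of multiple options. *NeurIPS*, 2025.
- L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019.
- J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.
- T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.
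- B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

# Supplementary Material

## A Appendix for Section 2

### A.1 Proof of Lemma 1

The normalization below follows the classical treatment of Hellinger processes (Jacod and Shiryaev, 2003, Chapter IV). IIA lets us apply it to the duel outcomes alone.

Let $p_j$ be the law on the two sides of duel $j$ that gives $U_j$ probability $\theta(U_j)/\theta(U_j\cup V_j)$. Define $q_j$ in the same way from $\theta'$. If the duel is decided, let $Z_j$ be its winner. Set
$$G=\prod_{j\text{ decided}}\sqrt{\frac{q_j(Z_j)}{p_j(Z_j)}},\qquad Y=\prod_{j\text{ decided}}(1-h_j^2).$$

Reveal $\sigma\sim P$ one draw at a time. A draw decides at most one new duel, since the duels are disjoint. Condition on the past and on the event that the current draw decides duel $j$. All members of that duel were still available, so $Z_j\sim p_j$. The new factor in $G/Y$ therefore has conditional mean
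$$\frac{\sum_z\sqrt{p_j(z)q_j(z)}}{1-h_j^2}=1.$$
Hence $\mathbf E_P[G/Y]=1$. By symmetry, $\mathbf E_Q[1/(GY)]=1$. Cauchy-Schwarz gives
$$\sum_\sigma\frac{\sqrt{PQ}}Y=\sum_\sigma\sqrt{\frac{PG}Y}\sqrt{\frac Q{GY}}\le1 .$$
Since $1/Y\ge1+D$, we obtain $\sum_\sigma\sqrt{PQ}\,D\le H^2(P,Q)$. Finally, $Q\le P+Q=2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$, so
$$\mathbf E_Q\min\{1,D\}\le2\sum_\sigma\sqrt{PQ}\,D+\sum_\sigma(\sqrt P-\sqrt Q)^2\le4H^2(P,Q).\qquad∎$$

### A.2 Proof of inequality (2)

Write $F(y)=\sin^2\omega(y)$, where $\omega(y)=\arctan e^{y/2}\in(0,\pi/2)$. Then
$$h^2(y,y')=1-\cos(\omega(y)-\omega(y'))\ge\tfrac4{\pi^2}(\omega(y)-\omega(y'))^2 .$$
The derivative of $\omega$ at $u$ is $1/(4\cosh(u/2))$. On the stated subinterval this is at least $\frac14e^{-(|y_0|+1)/2}$. Thus $h^2\ge e^{-|y_0|}\Delta^2/(4\pi^2e)$, and $4\pi^2e<110$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 2

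We first bound the information in one ranking. As in Saha and Gopalan (2019), we apply the chain rule over the draws.

**Lemma 7.** *Let $P$ and $Q$ be top-$m$ ranking laws with scores $\theta_i$ and $\theta_ie^{\xi_i}$, where $|\xi_i|\le\frac12$. Then*
$$KL(P,Q)\le\min\Big\{\mathbf E_P\sum_{i\in\sigma}\xi_i^2,\ \ \sum_{i<j}\frac{\theta_i\theta_j}{(\theta_i+\theta_j)^2}(\xi_i-\xi_j)^2\Big\}.$$

*Proof.* Let $p$ be the conditional law of a draw under $P$. The conditional divergence of that draw is $\ln\mathbf E_pe^{\xi-\mathbf E_p\xi}$. This is at most $\mathrm{Var}_p\xi$, because $e^y\le1+y+y^2$ for $|y|\le1$. Bounding the variance by $\mathbf E_p\xi^2$ and summing over draws gives the first bound.

For the second, use $\mathrm{Var}_p\xi=\sum_{i<j}p_ip_j(\xi_i-\xi_j)^2$. While both $i$ and $j$ remain,
$$p_ip_j\le(p_i+p_j)\frac{\theta_i\theta_j}{(\theta_i+\theta_j)^2},$$
and afterwards $p_ip_j=0$. The expected sum of $p_i+p_j$ over the draws at which both remain is the probability that their duel is decided. This is at most $1$. ∎

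**Instances.** Take responses $\{+,-,0\}$, with $\mu(\pm|x)=1/C$ and $\mu(0|x)=1-2/C$. Prompts $1,\dots,d$ each have probability $\lambda/d$. One further prompt carries the remaining mass and has all rewards zero. For $z\in\{+,-\}^d$ and $x\in[d]$, set
$$r_z(x,0)=0,\qquad r_z(x,-z_x)=u,\qquad r_z(x,z_x)=u+\Delta.$$
Here $0<\Delta\le\frac12$, and $u$ is chosen below. Let $K$ be the divergence of $(S,\sigma)$ at prompt $x$ between the cases $z_x=+$ and $z_x=-$. In Lemma 7, $\xi$ equals $-\Delta,\Delta,0$ on the responses $+,-,0$ respectively.

**Case 1: $u=0$.** A position of score $\theta$ is ranked with probability $\psi(\theta)=\mathbf E[1-e^{-\theta T}]$. Here $T$ is the $m$-th smallest of the other clocks, with $T=\infty$ if $m=k$.

The function $\psi$ is nondecreasing, its average over responses is $m/k$, and all scores are at least $1$. Hence $\psi(1)\le m/k$. By concavity, $\psi(e^\Delta)\le e^\Delta\psi(1)$. The first bound of Lemma 7 gives
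$$K\le\frac{k\Delta^2}C\big(\psi(e^\Delta)+\psi(1)\big)\le\frac{3m\Delta^2}C .$$

**Case 2: $u=\min\{B,\ln C\}-\frac12$.** Then $u\ge0$ and $u+\Delta\le B$. In expectation, a list has at most $k^2/C^2$ pairs of type $\{+,-\}$ and at most $2k^2/C$ pairs of type $\{\pm,0\}$. In the second bound of Lemma 7, each such pair contributes at most $\Delta^2$ and $e^{-u}\Delta^2$ respectively. Thus
$$K\le\frac{5k^2\Delta^2}{C\min\{C,e^B\}} .$$

Choose the case that corresponds to the larger term of (1). Then $K\le10\Delta^2/\Gamma$. So if $z$ and $z'$ differ in one coordinate, the squared Hellinger distance between their laws for one record is at most $\zeta/d$, where
$$\zeta=\lambda\min\{1,5\Delta^2/\Gamma\}.$$
Take $(\lambda,\Delta)=(200\epsilon,\frac12)$ or $(1,100\epsilon)$, whichever gives the smaller $\zeta$. Then
$$\lambda\Delta=100\epsilon,\qquad\zeta\le\tfrac12,\qquad\frac1\zeta\gtrsim\frac1\epsilon+\frac\Gamma{\epsilon^2}.$$

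**Reduction to testing.** The policy that plays $z_x$ at each $x\in[d]$, and follows $\mu$ at the remaining prompt, belongs to $\Pi_C$. It is optimal at every prompt. Let $\hat z_x$ be a sign of largest probability under $\hat\pi(\cdot|x)$.

If $\hat z_x\ne z_x$, then with probability at least $\frac12$ the policy $\hat\pi$ plays a response that is worse by at least $\Delta$. Since $F(-\Delta)\le\frac12-\frac\Delta5$, the loss at $x$ is at least $\Delta/10$ under either objective. A successful output therefore gets at most $d/10$ signs wrong.

We finish with Assouad's method. Le Cam's inequality states that $\sum\min\{P,Q\}\ge\frac12(\sum\sqrt{PQ})^2$ (Tsybakov, 2009, Chapter 2). For uniformly random $z$, it shows that each sign is wrong with probability at least $\frac14(1-\zeta/d)^{2N}$.

- Take $d=\lfloor\log_2M\rfloor$. Then $\frac18\ge\frac1{10}+\delta\ge\frac14(1-2N\zeta/d)$, so $N\ge d/(4\zeta)$.
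- Take $d=1$. Success then forces the correct sign, so $\delta\ge\frac14(1-\zeta)^{2N}\ge\frac14e^{-4N\zeta}$. Hence $N\ge\ln(\frac1{4\delta})/(4\zeta)$.

Together these give $N\gtrsim\ln(M/\delta)/\zeta$. ∎

### B.2 Many duels in one list

In B.2 and B.3 we fix a prompt, omit it from the notation, and discard responses with $\mu(a)=0$. We write $\mu(f)=\sum_a\mu(a)f(a)$.

**Lemma 8.** *Let $r$ be any reward function, and compute $t$ and $\phi$ from $r$ as in step 2 of Algorithm 1. Let $f,g:\mathcal A\to[0,1]$. Let $\ell\le k/2$ be a positive integer with $(\ell-1)(\mu(f)+\mu(g))\le\frac14$. Put*
$$h_{ab}^2=h^2\big(r^*(a)-r^*(b),\,r(a)-r(b)\big),\qquad I=\sum_{a,b}\mu(a)f(a)\,\mu(b)g(b)\phi(b)\,h^2_{ab}.$$
*Then $H^2_x(r)\ge\frac1{128}\min\{1,k\ell I\}$.*

*Proof.* Assume $I>0$. Form $n=\lfloor k/(2\ell)\rfloor\ge k/(4\ell)$ disjoint blocks, each with $\ell$ left positions and $\ell$ right positions. Given the list, independently mark each left position $i$ with probability $f(a_i)$, and each right position $j$ with probability $g(a_j)$. If a block has exactly one mark on each side, its two marked positions form a duel.

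Generate the ranking under $r$, using clocks that are independent of the marks given the list. Apply Lemma 1 conditionally on the list and the marks, and then average. This gives
$$\mathbf E\min\{1,D\}\le4H_x^2(r).$$

Call a position *early* if its clock rings by time $t$. Given its response $a$, this has probability $\phi(a)$. Unconditionally it has probability $v$. The triples (response, mark, clock) are independent across positions.

For a left position $i$ and a right position $j$ in the same block, set
$$d_{ij}=\eta\,h^2_{a_ia_j}\,\mathbf 1(i\text{ and }j\text{ are marked, and }j\text{ is early}).$$
Then $\mathbf Ed_{ij}=\eta I$. Choose $\eta\in(0,1]$ so that $\bar d:=\sum_{i,j}\mathbf Ed_{ij}=\min\{\frac14,n\ell^2I\}$. Let $G_{ij}$ be the event that all of the following hold:

- No other position of the block is marked.
- Fewer than $m$ positions outside $\{i,j\}$ are early.
- The variables $d_{i'j'}$ of the other blocks sum to at most $1$.

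By Markov's inequality, these fail with probability at most $(\ell-1)(\mu(f)+\mu(g))$, $kv/m$ and $\bar d$ respectively. Each of these is at most $\frac14$, so $\Pr(G_{ij})\ge\frac14$. The event $G_{ij}$ does not involve positions $i$ and $j$, so it is independent of $d_{ij}$. Hence $D'=\sum_{i,j}d_{ij}\mathbf 1(G_{ij})$ has mean at least $\bar d/4$.

Suppose the term $(i,j)$ of $D'$ is positive. Then $i$ and $j$ form a duel. Fewer than $m$ positions outside the duel precede $j$, so the duel is decided. This proves $D'\le D$. In the same situation, the block of $(i,j)$ contributes at most $1$ to $D'$, and the other blocks together contribute at most $1$. So $D'\le2$ always.

It follows that $\min\{1,D\}\ge D'/2$. Therefore $4H^2_x(r)\ge\bar d/8\ge\frac1{32}\min\{1,k\ell I\}$. ∎

### B.3 Proof of Lemma 4

Let $s$ be the fitted reward of the last response that receives positive mass. Use the scores $\theta=e^{r^*}$ and $\hat\theta=e^{\hat r-s}$, and note that $\hat\theta\ge e^{-B}$. Call a response *heavy* if $\hat\theta>1$ and *light* otherwise.

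Heavy responses receive their full amount $c\mu$, and these amounts sum to at most $1$. Thus
$$\mu(\text{heavy})\le\frac1C,\qquad\sum_{a\text{ heavy}}\mu(a)\phi(a)\le\frac v2 .$$
Since $\mu(\phi)=v$, some light response has $\phi\ge v/2$. The function $\phi$ increases with $\hat\theta$, and $\hat\pi$ is supported on $\{\hat\theta\ge1\}$. So $\phi\ge v/2$ on the support of $\hat\pi$, and there
$$\frac{\phi}{c}\ge\frac v{2C+2}\ge\frac v{3C}. \tag{3}$$

The measures $\alpha$ and $\beta$ have disjoint supports and equal mass, which is at most $1$. They satisfy $\alpha\le C\mu$ and $\beta\le c\mu$. Also, $\alpha$ vanishes on heavy responses, because $\hat\pi\ge C\mu\ge\pi$ there.

Call $(a,b)$ *relevant* if $\alpha(a)\beta(b)\Delta(a,b)>0$. A relevant pair satisfies
$$\hat\theta(a)\le1\le\hat\theta(b),\qquad r^*(a)-r^*(b)\ge\Delta(a,b). \tag{4}$$
Taking $r=\hat r$ in the definition of $h^2_{ab}$, and $y_0=0$ in (2), we get
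$$h^2_{ab}\ge\Delta(a,b)^2/110. \tag{5}$$

**Case 1: $k\ge C$.** Apply Lemma 8 with $r=\hat r$, $f=\alpha/(C\mu)$, $g=\beta/(c\mu)$ and $\ell=\lceil C/8\rceil$. Its conditions hold because $\mu(f),\mu(g)\le1/C$ and $\ell\le\max\{1,C/4\}\le k/2$. By (3) and (5),
$$k\ell I\ge k\cdot\frac C8\cdot\frac v{3C^2}\cdot\frac{\mathcal E_x}{110}\gtrsim\frac mC\mathcal E_x\ge\frac{\mathcal E_x}\Gamma .$$
This proves the lemma in this case.

**Case 2: $k<C$.** Now $c\le C+8k/m\le9C$. Mark each position independently, with probability $(\alpha(a)+\beta(a))/(9C\mu(a))$ if its response is $a$. This is at most $1$ because the supports are disjoint.

Call a position *plain* if it is light and unmarked. This has probability at least $1-\frac1C-\frac2{9C}$. Any given set of at most $k-1$ positions is therefore entirely plain with probability at least
$$\Big(1-\frac{11}{9C}\Big)^{C-1}\ge\exp\Big(-\frac{11(C-1)}{9C-11}\Big)\ge e^{-11/7}\ge\frac15 .$$

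Let $\mathbf o=(o_1,\dots,o_{k-1})$ be independent responses, each with the conditional law of the response at a plain position. Write $\mathcal H(S)=H^2(P^{r^*}_S,P^{\hat r}_S)$. This quantity is nonnegative and does not depend on the order of $S$.

The $k$ events "position $i$ is marked and all others are plain" are disjoint. Since $\alpha$ and $\beta$ have mass at most $1$,
$$\begin{aligned}H_x^2(\hat r)&\ge\frac k{45C}\,\mathbf E\sum_a(\alpha(a)+\beta(a))\,\mathcal H(a,\mathbf o)\\&\ge\frac k{45C}\,\mathbf E\sum_{a,b}\alpha(a)\beta(b)\big[\mathcal H(a,\mathbf o)+\mathcal H(b,\mathbf o)\big].\end{aligned} \tag{6}$$
Similarly, for an ordered pair $(i,j)$, consider the event that both positions are marked, $\alpha(a_i)>0$, $\beta(a_j)>0$, and all other positions are plain. These $k(k-1)$ events are disjoint, so
$$H_x^2(\hat r)\ge\frac{k(k-1)}{405C^2}\,\mathbf E\sum_{a,b}\alpha(a)\beta(b)\,\mathcal H(a,b,o_1,\dots,o_{k-2}). \tag{7}$$

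*Choosing a common opponent.* Fix $\mathbf o$ and let $W=\sum_i\hat\theta(o_i)$. We choose a group $L$ of its positions, depending only on $\mathbf o$, to duel with the one additional position in (6).

- If $W<1$, let $L$ contain all $k-1$ positions. The duel is always decided, and $(k-1)e^{-B}\le\hat\theta(L)<1$.
- If $W\ge1$, consider the clock order of these $k-1$ positions under $\hat r$. By pigeonhole, one of them has rank at most $m$ in that order with probability at least $m/k$. Start $L$ with this position, and add others until $\hat\theta(L)\ge1$. All of them are light, so $\hat\theta(L)\le2$. Whenever the starting position has rank at most $m$ in that order, fewer than $m$ positions outside the duel precede it. So under $\hat r$ the duel is decided with probability at least $m/k$, whatever the additional response is.

Let $(a,b)$ be relevant, and write $\Delta=\Delta(a,b)$ and $y_0=-\ln\hat\theta(L)$. For $w\in\{a,b\}$, the true and fitted log-odds of $w$ against $L$ are
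$$y_w=\ln\frac{\theta(w)}{\theta(L)},\qquad\hat y_w=\ln\frac{\hat\theta(w)}{\hat\theta(L)} .$$
By (4), $\hat y_a\le y_0\le\hat y_b$ and $y_a-y_b\ge\Delta$. The last inequality forces $y_a\ge y_0+\Delta/2$ or $y_b\le y_0-\Delta/2$. In either case, (2) gives $h^2(y_w,\hat y_w)\ge e^{-|y_0|}\Delta^2/440$ for the corresponding $w$. Lemma 1, applied to this single duel, yields
$$\mathcal H(a,\mathbf o)+\mathcal H(b,\mathbf o)\gtrsim\begin{cases}\Delta^2\,m/k&\text{if }W\ge1,\\ \Delta^2\,ke^{-B}&\text{if }W<1.\end{cases} \tag{8}$$

*The direct duel.* Suppose $W<1$. In the list $(a,b,o_1,\dots,o_{k-2})$, the first two positions hold more than half of the fitted score. So under $\hat r$, the first draw decides their duel with probability at least $\frac12$. Lemma 1 and (5) give
$$\mathcal H(a,b,o_1,\dots,o_{k-2})\gtrsim\Delta^2. \tag{9}$$

*Combining the bounds.* If $\Pr(W\ge1)\ge\frac12$, then (6) and (8) give $H^2_x(\hat r)\gtrsim\frac mC\mathcal E_x$. Otherwise, we use both (6) with (8) and (7) with (9), and obtain
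$$H_x^2(\hat r)\gtrsim\max\Big\{\frac{k^2}{Ce^B},\frac{k^2}{C^2}\Big\}\mathcal E_x=\frac{k^2}{C\min\{C,e^B\}}\,\mathcal E_x .$$
Both bounds are at least a constant times $\mathcal E_x/\Gamma$. ∎

### B.4 Proof of Theorem 3

We use the standard Hellinger analysis of maximum likelihood (see Zhang, 2006). The expectation of $e^{(\mathcal L(r)-\mathcal L(r^*))/2}$ equals $(1-H^2(r))^N$. By Markov's inequality, for every real $u$,
$$\Pr\big(\mathcal L(r)-\mathcal L(r^*)\ge2u\big)\le e^{-u-NH^2(r)}. \tag{10}$$
Taking $u=0$ and a union bound shows that $H^2(\hat r)\le\ln(M/\delta)/N$ with probability at least $1-\delta$.

Fix $\pi\in\Pi_C$ and a prompt $x$, and let $p$ be the common mass of $\alpha$ and $\beta$. If $p=0$, the two policies agree at $x$ and there is no loss. Otherwise, couple $a\sim\pi$ and $b\sim\hat\pi$ as follows. With probability $1-p$ they are equal. With probability $p$ they are independent, with laws $\alpha/p$ and $\beta/p$. By Cauchy-Schwarz,
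$$\mathbf E\,\Delta(a,b)=\frac1p\sum_{a,b}\alpha(a)\beta(b)\Delta(a,b)\le\sqrt{\mathcal E_x}.$$

Let $a'\sim\pi$ be independent of $(a,b)$. By symmetry, $\mathbf EF(r^*(a)-r^*(a'))=\frac12$. The function $F$ is increasing and $1$-Lipschitz, with values in $[0,1]$. Hence
$$F(r^*(a)-r^*(a'))-F(r^*(b)-r^*(a'))\le\Delta(a,b).$$
The loss in win rate at $x$ is thus at most $\sqrt{\mathcal E_x}$. Since $r^*(a)-r^*(b)\le B\Delta(a,b)$, the loss in reward is at most $B\sqrt{\mathcal E_x}$.

Lemma 4, together with $\mathcal E_x\le1$, gives
$$\sqrt{\mathcal E_x}\lesssim\sqrt{\Gamma H_x^2(\hat r)}+H^2_x(\hat r).$$
Averaging over $x$ and applying Jensen's inequality proves the theorem. ∎

For Remark 3, changing the rewards by at most $1/(mN)$ changes the log-probability of each draw by at most $2/(mN)$. The maximizer over the cover therefore has $\mathcal L(\hat r)\ge\mathcal L(r^*)-2$. Using (10) with $u=-1$ gives $H^2(\hat r)\le\ln(eM/\delta)/N$, and the rest of the proof is unchanged.

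## C Appendix for Section 5

### C.1 Proof of Theorem 6

Apply (10) with $u=\Lambda$ and with $u=-\Lambda$, and take union bounds. With probability at least $1-\delta$, we have $r^*\in\mathcal V$, and $H^2(r)\le2\Lambda/N$ for all $r\in\mathcal V$.

Fix $\pi$ with $C_\pi<\infty$. Let $r\in\mathcal V$ minimize $J_r(\pi)-J_r(\mu)$, and put $\xi=r^*-r$. Since $r^*\in\mathcal V$, the definition of $\hat\pi$ gives $J(\hat\pi)-J(\mu)\ge J_r(\pi)-J_r(\mu)$. Therefore
$$J(\pi)-J(\hat\pi)\le\mathbf E_x\sum_a\big(\pi(a|x)-\mu(a|x)\big)\xi(x,a)\le\mathbf E_x\min\{2B,\sqrt{C_xV_x}\}. \tag{11}$$
Here $C_x=\sum_a\pi(a|x)^2/\mu(a|x)$, and $V_x$ is the variance of $\xi(x,\cdot)$ under $\mu(\cdot|x)$. The last step uses Cauchy-Schwarz and the fact that $\xi(x,\cdot)$ has range at most $2B$.

Fix $x$ and apply Lemma 8 with $f=g=1$ and $\ell=1$. In (2), take $y_0=r^*(a)-r^*(b)$ and $\Delta=|\xi(a)-\xi(b)|/(2B)$. This gives
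$$h^2_{ab}\ge\frac{(\xi(a)-\xi(b))^2}{440B^2e^B}.$$
For every $b$ we have $\sum_a\mu(a)(\xi(a)-\xi(b))^2\ge V_x$. Since $\mu(\phi)=m/(4k)$, Lemma 8 yields
$$H_x^2(r)\gtrsim\min\Big\{1,\frac{mV_x}{B^2e^B}\Big\}.$$
Consequently,
$$\min\{2B,\sqrt{C_xV_x}\}\lesssim BH^2_x(r)+B\sqrt{e^BC_xH_x^2(r)/m}.$$
Substitute this into (11) and apply Cauchy-Schwarz over $x$. The bound $H^2(r)\le2\Lambda/N$ then gives the theorem. ∎
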